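# Minimax Rates of Sparse Logistic Regression with Gaussian Design, and a Gap between Logit and Probit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a $k$-sparse parameter $\theta^*\in\mathbb R^d$ with norm of order $R\ge1$ can be estimated from $n$ samples of logistic regression with Gaussian design. Chen and Mazumdar stated an error bound containing the term $R^2k/n$, and later removed the corresponding term in the dense case. We show that under sparsity the possible improvement depends on the link function. Let $D=k\log(ed/k)$ and $2\le k\le d^{0.49}$. For all $n$ and $R$, the minimax $\ell_2$ error is, up to universal constants,
$$\min\Big\{R,\ \sqrt{\tfrac{RD}{n}}+\tfrac{RD}{n}+\sqrt{\tfrac{R^3}{n}}+\tfrac{R^5D^{7/2}}{n^4}\Big\}.$$
The relative error can therefore vanish if and only if $n\gg D+RD^{7/8}$. For the probit link, the last term becomes $R^2D/n$ and $n\gg RD$ is necessary. For larger $k$ we find both rates up to logarithmic factors, and the gap in sample size closes at $k\approx d^{2/3}$. The lower bound uses small coefficients that imitate Gaussian label noise. The upper bounds are attained by one-pass estimators.

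## 1 Introduction

In a binary regression model, the label $y_i\in\{0,1\}$ equals one with probability $F(x_i^\top\theta^*)$. The two standard links are the logit $F(t)=1/(1+e^{-t})$ and the probit $F=\Phi$, the standard normal distribution function. As $R=\|\theta^*\|_2$ grows, the labels reveal more about the direction of $\theta^*$ and less about its norm.

Chen and Mazumdar [4] accordingly estimate the direction and the norm separately. For a $k$-sparse parameter and $n=\tilde\Omega(Rk+R^4)$, their Theorem 3 and Remark 6 give the error
$$\tilde O\Big(\frac{R^3}{\sqrt n}+\sqrt{\frac{Rk}{n}}+\frac{R^2k}{n}\Big).\tag{1}$$
(The remark prints the first term as $R/\sqrt n$. We read it as in their Theorem 3, since the printed version conflicts with the lower bound $\sqrt{R^3/n}$ of [5].) We ask how far the error and the sample size in (1) can be improved.

**Assumption 1.** The samples $(x_i,y_i)_{i=1}^n$ are i.i.d., with $x_i\sim N(0,I_d)$ and $\mathbb P(y_i=1\mid x_i)=F(x_i^\top\theta^*)$. The parameter is $k$-sparse and $\|\theta^*\|_2\ge1$. Both $F$ and $k$ are known.

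**Assumption 2.** $F(t)=\mathbb E\,\Phi(t/\sqrt V)$ for a random variable $V>0$ with $\mathbb EV^{-1/2}<\infty$ and $\mathbb Ee^{cV}<\infty$ for some $c>0$.

Thus $y_i=\mathbf 1\{x_i^\top\theta^*+\xi_i>0\}$, where the noise $\xi_i\sim N(0,V_i)$ is sub-exponential. We call $F$ *probit* if $V$ is constant.

The logit link satisfies Assumption 2 with nonconstant $V$ [1]. Indeed, take $V=\sum_{j\ge1}2G_j/j^2$ with independent standard exponentials $G_j$. Then $\mathbb Ee^{-t^2V/2}=\prod_j(1+t^2/j^2)^{-1}=\pi t/\sinh(\pi t)$ is the logistic characteristic function. Also $V\ge2G_1$ and $\mathbb Ee^{V/4}<\infty$.

### 1.1 Related Works

**Parameter estimation.** The strongest earlier result is the follow-up [5]. For dense logistic regression with $n\gtrsim Rd$, it establishes the minimax rate $\sqrt{Rd/n}+\sqrt{R^3/n}$. It removes the term $R^2d/n$ with a U-statistic whose variance grows with the ambient dimension, so the method does not settle the sparse case.

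The maximum likelihood estimator (MLE) is analyzed in [3], and logistic loss minimization with probit labels in [10]. Hsu and Mazumdar [8] determine the dense rate for the direction up to logarithms. Matsumoto and Mazumdar [12] give an efficient direction estimator that also handles sparsity, with the same guarantee for both links.

**Noise level and identifiability.** In sparse linear regression with Gaussian noise, Verzelen and Gassiat [17] show that estimating the proportion of explained variance costs $k\log d/n$ when $k$ is polynomially below $\sqrt d$. Our probit bound is a binary analogue, and it uses the second moment method of sparse detection [9].

Non-Gaussianity is known to restore identifiability under Gaussian measurement error [15]. In particular, Küchenhoff [11] shows that the logistic model is identifiable in this situation, unlike the probit model. This idea underlies the gap that we quantify. Hermite expansions along an estimated direction were used for single-index inference in [7].

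### 1.2 Our Contributions

- We prove a minimax lower bound for all $(n,d,k,R)$ with $k\ge2$ (Theorem 1). Its new term $R^5D^{7/2}/n^4$ gives the exponent $7/8$.
- We construct an estimator that removes $R^2k/n$ from (1) for the logit link and continues to work for $n\ll Rk$ (Theorem 2).
- We show that no estimator can remove this term for the probit link when $k\le d^{0.49}$. Probit is the only such link under Assumption 2.

The upper and lower bounds match up to constants for $k\le d^{0.49}$, and up to a power of $\log d$ otherwise.

**Notation.** Constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $F$. We write $\phi=\Phi'$, $\bar V=\mathbb EV$, and
$$D=k\log(ed/k),\qquad Q=\min\{D,\sqrt d\},\qquad \Lambda=\log(ed).$$
Note that $k\le D\le d$ and $\sqrt D\le Q$. Total variation and Hellinger distance are denoted by $\mathrm{TV}$ and $d_H$.

**Overview.** Section 2 presents the lower bound, Section 3 the estimators, and Section 4 concludes. Appendices A and B prove the two theorems. Appendix C contains two calculations and the standard facts (F1)–(F6).

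## 2 Minimax Lower Bound

### 2.1 Main Result

For $R\ge1$, let $\Theta_R=\{\theta:\|\theta\|_0\le k,\ R\le\|\theta\|_2\le2R\}$ and
$$\mathfrak M=\inf_{\hat\theta}\sup_{\theta^*\in\Theta_R}\mathbb E\|\hat\theta-\theta^*\|_2 .$$
The rate is built from three quantities:
$$\mathcal E_0=\sqrt{\frac{RD}{n}}+\frac{RD}{n}+\sqrt{\frac{R^3}{n}},\qquad 
\mathcal E_2=\frac{R^2Q}{n}\Big(1+\frac{RD}{n}\Big),\qquad 
\mathcal E_4=\frac{R^5D^{7/2}}{n^4}.$$
The first combines the familiar costs of estimating the direction when the norm is known and the norm when the direction is known. The other two are the additional costs of recovering the norm from the second or the fourth cumulant of the noise. Set
$$\mathcal E=\begin{cases}\min\{R,\ \mathcal E_0+\mathcal E_2\}&\text{if $F$ is probit},\\ \min\{R,\ \mathcal E_0+\min(\mathcal E_2,\mathcal E_4)\}&\text{otherwise}.\end{cases}$$

**Theorem 1 (Lower bound).** *Under Assumptions 1–2, let $n\ge1$, $R\ge1$ and $2\le k\le d$. Then $\mathfrak M\gtrsim\min\{R,\mathcal E_0\}$ and $\mathfrak M\gtrsim\mathcal E/\Lambda^7$. If $k\le d^{0.49}$, then $\mathfrak M\gtrsim\mathcal E$.*

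Any fixed exponent below $1/2$ can replace $0.49$. Theorem 2 will show that $\mathfrak M\lesssim\mathcal E$, and the next two remarks use both bounds.

**Remark 1.** Suppose that $n\ge RD$. For the logit link, $\mathcal E_4\le\sqrt{R^3/n}$, and hence
$$\mathfrak M\asymp\sqrt{RD/n}+\sqrt{R^3/n}\qquad\text{for all }2\le k\le d.$$
For the probit link and $k\le d^{0.49}$, the rate has the additional term $R^2D/n$. So no argument that also applies to probit can remove the last term of (1). For example, if $D\asymp R^3$ and $n\asymp R^5$, the minimax error has order $R^{-1/2}$ for logit and order $1$ for probit.

**Remark 2.** For the logit link, $\mathcal E/R\to0$ exactly when
$$n\gg D+R\min\{D^{7/8},\,D^{1/2}d^{1/4}\}.$$
For probit, $D^{7/8}$ is replaced by $D$. Up to logarithms, the sample sizes needed for vanishing relative error are as follows.

| Sparsity | Logit | Probit |
|---|---|---|
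| $k\le d^{1/2}$ | $k+Rk^{7/8}$ | $Rk$ |
| $d^{1/2}\le k\le d^{2/3}$ | $k+Rk^{7/8}$ | $k+Rk^{1/2}d^{1/4}$ |
| $k\ge d^{2/3}$ | $k+Rk^{1/2}d^{1/4}$ | $k+Rk^{1/2}d^{1/4}$ |

When $n\ll Rk$, logistic data are linearly separable on the true support with high probability [3, Theorem 2]. The parameter can thus be estimated in a range where the MLE does not exist even if the support is known.

### 2.2 Technical Overview

Take $\theta^*=R(1,\epsilon w)$ with a random sparse unit vector $w$, and write $x=(z,\tilde x)$. Then
$$y=\mathbf 1\{z+\epsilon w^\top\tilde x+\xi/R>0\}.$$

**Hiding the coefficients.** If $\epsilon\ge1/R$, only about $n\epsilon$ samples, those with $|z|\lesssim\epsilon$, are informative. For $k\le d^{0.49}$ and $\epsilon=cD/n$, we show that they cannot detect any dependence on $\tilde x$. The middle term then acts as independent Gaussian noise. A direct second moment bound is dominated by rare labels, so we condition on the labels and use hypercontractivity.

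**Matching the variance.** Now multiply the variance of $\xi/R$ by $1-\delta$, and increase $\epsilon$ to preserve the total variance. For probit, the law of $(z,y)$ does not change. For the other links, the standardized fourth cumulant of the total noise changes by about $\delta/(R\epsilon)^4$. With $D$ informative samples, this is undetectable when $\delta\lesssim(R\epsilon)^4/\sqrt D$. The resulting error $\delta R$ is $\mathcal E_4$.

**Larger supports.** For $k\gg\sqrt d$, such a perturbation is detectable. We instead put Gaussian coefficients on about $k/2$ fixed coordinates. On the few samples near the boundary, their contribution has a well-conditioned covariance, so it contains an exactly i.i.d. Gaussian component. A much smaller hidden perturbation then matches the variance.

## 3 Matching Error Rate

Write $\rho=\|\theta^*\|_2$, $r=\theta^*/\rho$ and $a_j(t)=\mathbb E(1+V/t^2)^{-j/2}$. For a unit vector $u$, let $z=x^\top u$ and $\alpha=u^\top r$. Lemma 8 gives
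$$\sqrt{2\pi}\,\mathbb E[yz]=\alpha a_1(\rho),\qquad \sqrt{2\pi}\,\mathbb E[y(3z-z^3)]=\alpha^3a_3(\rho).\tag{2}$$
The estimator of [4] inverts the first identity as if $\alpha=1$, which causes the last term of (1). Dividing the second identity by the cube of the first cancels $\alpha$ exactly. The ratio $a_3/a_1^3$ is constant for probit and strictly decreasing for every other link under Assumption 2 (Lemma 9).

To reduce the variance, we use only misclassified samples. Define
$$\Delta_i(u)=y_i-\mathbf 1\{x_i^\top u>0\},\qquad v_I(u)=u+\frac{\sqrt{2\pi}}{|I|}\sum_{i\in I}\Delta_i(u)x_i .$$
Let $\mathcal H_k$ keep the $k$ entries of largest magnitude, and put $f_1=a_1$, $f_2=a_1^2$ and $f_3=a_3/a_1^3$.

> **Algorithm 1.**
>
> **Step 1: Direction.** Let $u_0=e_1$ and $J=\lfloor\log_2(n/2)\rfloor$. For $j=1,\dots,J$, take $I_j=\{2^{j-1},\dots,2^j-1\}$ and let $u_j$ be $\mathcal H_kv_{I_j}(u_{j-1})$ normalized to unit length (or $e_1$ if it is zero). Set $u=u_J$.
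>
> **Step 2: Norm.** Take disjoint sets $I,I'$ of $\lfloor n/4\rfloor$ unused indices each. For $j=1,3$, let $M_j=\frac{\sqrt{2\pi}}{|I|}\sum_{i\in I}|\Delta_i(u)|\,|x_i^\top u|^j$. Compute
> $$T_1=1-M_1,\qquad T_2=\langle v_I(u),v_{I'}(u)\rangle,\qquad T_3=\frac{1-3M_1+M_3}{(1-M_1)^3}.$$
>
> **Output.** For $j=1,2,3$, return $\hat\theta_j=\hat\rho_ju$, where $\hat\rho_j$ minimizes $|f_j(t)-T_j|$ over $t\in[1,n]$.

Step 1 is the iteration of [12], run on fresh batches. The statistics $T_1$ and $T_2$ are variants of those in [4] and [5]. The new ingredient is $T_3$. The cost is $O(nd)$ operations plus scalar inversions.

**Theorem 2 (Performance of Algorithm 1).** *Under Assumptions 1–2, let $n\ge4$ and evaluate $\mathcal E_0,\mathcal E_2,\mathcal E_4$ at $R=\rho$. With $j=1$ if $D\le\sqrt d$ and $j=2$ otherwise,*
$$\mathbb E\min\{\|\hat\theta_j-\theta^*\|_2,\rho\}\lesssim\mathcal E_0+\mathcal E_2 .\tag{3}$$
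*If $F$ is not probit, then*
$$\mathbb E\min\{\|\hat\theta_3-\theta^*\|_2,\rho\}\lesssim\mathcal E_0+\mathcal E_4 .\tag{4}$$
*Consequently, $\mathfrak M\lesssim\mathcal E$ for all $n\ge1$ and $R\ge1$.*

**Remark 3.** Algorithm 1 does not use $R$. The bound on $\mathfrak M$ uses it only to select an output and clip its norm to $[R,2R]$. For the logit link, no selection is needed if $k\le d^{0.49}$ or $n\ge RD$, because $\hat\theta_3$ is then always rate optimal.

## 4 Conclusion

The bound (1) can be improved to $\mathcal E$ and, up to the stated factors, no further. Although the logit and probit links have the same known rates for the direction, their rates for the full sparse parameter differ polynomially. We have not closed the logarithmic gap for $k>d^{0.49}$, and we have not treated unknown $k$.

## A Proof of Theorem 1 (Lower Bound)

Split the covariate as $x=(z,x',\tilde x)\in\mathbb R\times\mathbb R^{k_1}\times\mathbb R^{d'}$, where $k_1=\lfloor(k-1)/2\rfloor$ and $d'=d-1-k_1\ge d/3$. Put
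$$m=\min\{\lfloor k/2\rfloor,\lfloor\sqrt{d'}\rfloor\},\qquad B=\lfloor d'/m\rfloor\ge m,\qquad D_0=m\log(1+B/m).$$
Since $m\asymp\min\{k,\sqrt d\}$ and $B/m\gtrsim d/k^2$,
$$D_0\gtrsim Q/\Lambda\ \text{ always},\qquad D_0\gtrsim D\ \text{ if }k\le d^{0.49}.\tag{5}$$

Fix $m$ disjoint blocks of $B$ coordinates in $\mathbb R^{d'}$. Let $w$ equal $1/\sqrt m$ at one uniformly chosen coordinate of each block, independently across blocks, and zero elsewhere. Then $\|w\|_2=1$. For an independent copy $w'$, we have $m\,w^\top w'\sim\mathrm{Bin}(m,1/B)$.

### A.1 Bounding the Information about $w$ (hiding term)

Fix $\lambda>0$ and $\nu,\epsilon\ge0$. For $t\in\mathbb R$ and $g\sim N(0,1)$, define two laws on $\{0,1\}$ by
$$p(1|t,g)=\mathbb E_V\Phi\Big(\frac{t+\epsilon g}{\sqrt{\nu^2+\lambda V}}\Big),\qquad 
\bar p(1|t)=\mathbb E_g\,p(1|t,g)=\mathbb E_V\Phi\Big(\frac{t}{\sqrt{\nu^2+\epsilon^2+\lambda V}}\Big).$$
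Let $L_{t,y}(g)=p(y|t,g)/\bar p(y|t)$, so that $\mathbb E_gL_{t,y}=1$, and let
$$\iota(t)=\sum_y\bar p(y|t)\log\mathbb E_gL_{t,y}^2\ \ge0.$$

**Lemma 1.** *With $\sigma=\sqrt{\nu^2+\lambda}$, we have $\int_{\mathbb R}\iota(t)\,dt\lesssim\epsilon^2/(\epsilon+\sigma)$.*

*Proof.* **Case $\epsilon>\sigma$.** Since $L_{t,y}\le1/\bar p(y|t)$, also $\mathbb E_gL_{t,y}^2\le1/\bar p(y|t)$. Hence $\iota(t)$ is at most the entropy of $\bar p(\cdot|t)$, which is at most $C\sqrt{\min_y\bar p(y|t)}$. This minimum equals $\mathbb P(W>|t|)$, where $W=\sqrt{\nu^2+\epsilon^2}\,g+\sqrt\lambda\,\xi$ satisfies $\mathbb EW^4\lesssim\epsilon^4$. Thus $\iota(t)\lesssim\min\{1,\epsilon^2/t^2\}$, whose integral is $O(\epsilon)$.

**Case $\epsilon\le\sigma$.** By $\log a\le a-1$,
$$\iota(t)\le\sum_y\frac{\operatorname{Var}_gp(y|t,g)}{\bar p(y|t)}.$$
The map $(f,a)\mapsto\operatorname{Var}(f)/a$ is jointly convex. It therefore suffices to bound the right side for a fixed value of $v=\nu^2+\lambda V$ and then average over $V$.

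Put $\gamma=\epsilon^2/(\epsilon^2+v)$ and $s=t/\sqrt{\epsilon^2+v}$. Then $\mathbb E_g\,p(1|t,g)^2$ is the probability that two standard normals with correlation $\gamma$ are both at most $s$. By (F4) and $1/(\Phi(s)\Phi(-s))\lesssim(1+|s|)e^{s^2/2}$, the right side equals
$$\frac1{\Phi(s)\Phi(-s)}\int_0^\gamma\frac{e^{-s^2/(1+a)}}{2\pi\sqrt{1-a^2}}\,da\lesssim\int_0^\gamma\frac{(1+|s|)e^{-(1-a)s^2/4}}{\sqrt{1-a}}\,da .$$
Its integral over $t$ is at most a constant times
$$\sqrt{\epsilon^2+v}\int_0^\gamma(1-a)^{-3/2}da=2\Big(\frac{\epsilon^2+v}{\sqrt v}-\sqrt{\epsilon^2+v}\Big)\le\frac{2\epsilon^2}{\sqrt v}.$$
Finally, $v\ge\sigma^2\min\{1,V\}$ gives $\mathbb Ev^{-1/2}\lesssim1/\sigma$. ∎

**Lemma 2.** *Fix finitely many reals $t_i$. Draw $w$ as above, independent $\tilde x_i\sim N(0,I_{d'})$, and conditionally independent $y_i\sim p(\cdot|t_i,w^\top\tilde x_i)$. Let $P$ be the law of $(\tilde x_i,y_i)_i$. Let $\bar P$ be the law obtained when the $y_i\sim\bar p(\cdot|t_i)$ are instead drawn independently of the covariates. Then*
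$$\mathrm{TV}(P,\bar P)\le\frac1{20}+\frac{400}{D_0}\sum_i\iota(t_i).$$

*Proof.* For every $w$, the variables $w^\top\tilde x_i$ are independent standard normals. So the label vector is independent of $w$ and has the same law under $P$ and $\bar P$.

Condition on the labels, and write $L_i=L_{t_i,y_i}$ and $\Gamma=\sum_i\log\mathbb E_gL_i^2\ge0$. The conditional likelihood ratio is $\mathbb E_w\prod_iL_i(w^\top\tilde x_i)$. Hence the conditional $\chi^2$ divergence satisfies
$$1+\chi^2=\mathbb E_{w,w'}\prod_i\mathbb E[L_i(g)L_i(g')],$$
where $g,g'$ are standard normals with correlation $\gamma=w^\top w'\in[0,1]$.

Jensen's inequality under the density $L_i\phi$ gives $\mathbb EL_i^{1+\gamma}\le(\mathbb EL_i^2)^\gamma$. Together with (F3) and $\mathbb EL_i^2\ge1$, this yields $\mathbb E[L_i(g)L_i(g')]\le(\mathbb EL_i^2)^{2\gamma}$. Therefore
$$1+\chi^2\le\mathbb E_{w,w'}e^{2\gamma\Gamma}\le\exp\Big(\frac mB\big(e^{2\Gamma/m}-1\big)\Big).$$

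If $\Gamma\le D_0/400$, then $e^{2\Gamma/m}\le(1+B/m)^{1/200}\le1+B/(200m)$. In that case $\chi^2\le1/100$, and the conditional total variation is at most $1/20$. Since $\mathbb E\Gamma=\sum_i\iota(t_i)$, Markov's inequality completes the proof. ∎

### A.2 Bounding the Change in the Noise Law (shape term)

**Lemma 3.** *Let $\tau>0$ and $0<\lambda_1<\lambda_0$. For $\lambda\in[0,\lambda_0]$, put*
$$S_\lambda=\tau^2+(\lambda_0-\lambda)\bar V+\lambda V,\qquad F_\lambda(t)=\mathbb E\Phi(t/\sqrt{S_\lambda}).$$
*Then*
$$\int d_H^2\big(\mathrm{Ber}(F_{\lambda_0}(t)),\mathrm{Ber}(F_{\lambda_1}(t))\big)\,dt\lesssim\lambda_0^2(\lambda_0-\lambda_1)^2\tau^{-7}.$$
*For probit, the integral is zero, also when $\tau=0$.*

*Proof.* We have $S_\lambda=S_0+\lambda(V-\bar V)\ge\tau^2$ with $S_0$ deterministic. This proves the last claim.

Fix $t$, and let $G(S)=\Phi(t/\sqrt S)$ and $s=t/\sqrt S$. Then $G''(S)=(3s-s^3)\phi(s)/(4S^2)$, so
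$$G''(S)^2\lesssim S^{-4}\,\Phi(-|s|)\,e^{-s^2/4}.$$
Let $\tilde S=S_{U\lambda}$, where $U$ is uniform on $[0,1]$ and independent of $V$. Because $V-\bar V$ is centered,
$$\partial_\lambda F_\lambda(t)=\mathbb E\big[(V-\bar V)(G'(S_\lambda)-G'(S_0))\big]=\lambda\,\mathbb E\big[(V-\bar V)^2G''(\tilde S)\big].$$
By Cauchy–Schwarz,
$$(\partial_\lambda F_\lambda(t))^2\lesssim\lambda^2\;\mathbb E\Phi\big(-|t|/\tilde S^{1/2}\big)\;\mathbb E\big[(V-\bar V)^4\tilde S^{-4}e^{-t^2/(4\tilde S)}\big].$$

Since $\tilde S\le\max\{S_0,S_\lambda\}$, the first expectation is at most $\Phi(-|t|/\sqrt{S_0})+F_\lambda(-|t|)$. Moreover, $F_\lambda(-|t|)\ge\mathbb P(V\ge\bar V)\,\Phi(-|t|/\sqrt{S_0})$. The first expectation is thus at most $CF_\lambda(t)(1-F_\lambda(t))$, and
$$\int\frac{(\partial_\lambda F_\lambda)^2}{F_\lambda(1-F_\lambda)}\,dt\lesssim\lambda^2\,\mathbb E\big[(V-\bar V)^4\tilde S^{-7/2}\big]\lesssim\lambda_0^2\tau^{-7}.$$
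Now apply (F1) on $[\lambda_1,\lambda_0]$. ∎

### A.3 Two Indistinguishable Priors

**Lemma 4.** *There is $c_*>0$ with the following property. Let $n\ge k$, $0<\delta\le c_*$, $0\le\epsilon_0\le c_*$ and $\epsilon_1^2=\epsilon_0^2+\bar V\delta/R^2$. Assume that either*

*(a) $\nu=0$, or*

*(b) $\epsilon_0=0$, $k\ge400$ and $1/R\le\nu\le c_*k/(n\log k)$.*

*Assume also that*
$$\frac{n\epsilon_1^2}{\epsilon_1+\nu+1/R}\le c_*D_0\tag{6}$$
*and, unless $F$ is probit, that*
$$n\delta^2\le c_*R^8(\nu^2+\epsilon_0^2)^{7/2}.\tag{7}$$
*Then $\mathfrak M\gtrsim\delta R$.*

*Proof.* Let $\lambda_0=R^{-2}$ and $\lambda_1=(1-\delta)R^{-2}$. Under prior $j\in\{0,1\}$, set
$$\theta^*=\lambda_j^{-1/2}(1,b,\epsilon_jw).$$
Here $b=0$ in case (a), and $b\sim N(0,16\nu^2I_{k_1}/k_1)$ is independent of $w$ in case (b).

This vector is $k$-sparse. For small $c_*$, it lies in $\Theta_R$ whenever $\|b\|_2\le1$, which fails with probability at most $16\nu^2\le0.01$. The labels are
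$$y_i=\mathbf 1\{z_i+W_i>0\},\qquad W_i=b^\top x_i'+\epsilon_jw^\top\tilde x_i+\sqrt{\lambda_j}\,\xi_i .$$

We will condition on variables that have the same law under both priors, so that the remaining data follow the model of Lemma 2 with parameters $(\lambda_j,\nu,\epsilon_j)$. The resulting random offsets $t_i$ will satisfy
$$\mathbb E\sum_if(t_i)\le n\int f(t)\,dt\qquad\text{for all measurable }f\ge0.\tag{8}$$

**Reduction in case (a).** Condition on $(z_i,x_i')_i$ and take $t_i=z_i$. Then (8) follows from $\phi\le1$.

**Reduction in case (b).** Let $\mathcal A=\{i:|z_i|\le K\nu\log k\}$ for a constant $K$. The variable $W_i$ is independent of $z_i$ and has sub-exponential norm $O(\nu)$. Indeed, $b^\top x_i'$ has the law of $\|b\|_2g$, a product of sub-Gaussian variables, and $\epsilon_j+\sqrt{\lambda_j}\lesssim\nu$. Hence, for a sufficiently large $K$ that does not depend on $c_*$,
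$$\mathbb P\big(\exists i\notin\mathcal A:\ y_i\ne\mathbf 1\{z_i>0\}\big)\le n\,\mathbb E(|W_1|-K\nu\log k)_+\lesssim\frac{n\nu}{k}\le c_* .$$
We replace $y_i$ by $\mathbf 1\{z_i>0\}$ for all $i\notin\mathcal A$. For small $c_*$, this changes each law of the data by at most $0.01$ in total variation.

Let $X$ be the matrix with rows $x_i'$, $i\in\mathcal A$, and define the event
$$\mathcal G=\{|\mathcal A|\le k_1/4,\ XX^\top\succeq(k_1/16)I\}.$$
Since $\mathbb E|\mathcal A|\le c_*Kk$, Markov's inequality and (F5) give $\mathbb P(\mathcal G^c)\le Cc_*+e^{-k_1/32}\le0.01$.

Condition on $(z_i,x_i')_i$ in $\mathcal G$. Then $Xb\sim N(0,\Sigma)$ with $\Sigma=16\nu^2XX^\top/k_1\succeq\nu^2I$. We may therefore generate it as $\zeta+\nu g$, with independent $\zeta\sim N(0,\Sigma-\nu^2I)$ and $g\sim N(0,I)$. Reveal $\zeta$, which can only increase the total variation, and set $t_i=z_i+\zeta_i$ for $i\in\mathcal A$. The pairs $(\tilde x_i,y_i)_{i\in\mathcal A}$ now follow the model of Lemma 2. The other pairs are independent of them and have the same law under both priors. On $\mathcal G^c$, we take no offsets and bound the conditional total variation by one.

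The event $\mathcal G$ and the conditional law of $\zeta$ depend on $(z_i)_i$ only through $\mathcal A$. Thus, given $(\mathcal A,X,\zeta)$, each $z_i$ with $i\in\mathcal A$ has density at most $1/\mathbb P(i\in\mathcal A)$. Each index then contributes at most $\int f$ to the left side of (8), which proves (8).

**Concluding the proof.** Let $P_j,\bar P_j$ be the laws in Lemma 2 for prior $j$. The label probabilities under $\bar P_j$ are $F_{\lambda_j}(t_i)$ from Lemma 3, with $\tau^2=\nu^2+\epsilon_0^2$.

Apply the triangle inequality along $P_0,\bar P_0,\bar P_1,P_1$, and average using (8), (F1) and Lemmas 1–3. The total variation between the two original laws of the data is at most
$$0.03+\frac2{20}+\frac{Cn\epsilon_1^2}{D_0(\epsilon_1+\nu+1/R)}+C\sqrt{\frac{n\delta^2}{R^8\tau^7}},$$
with the last term absent for probit. By (6) and (7), this is at most $1/2$ for small $c_*$.

The first coordinates under the two priors differ by at least $\delta R/2$. By (F1), under one of the priors, any given estimator has error at least $\delta R/4$ with probability at least $1/4$. Removing the event $\theta^*\notin\Theta_R$ leaves probability at least $0.24$. ∎

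### A.4 The Baseline Term

The next lemma adapts the lower bounds of [5, 8] to our setting.

**Lemma 5.** $\mathfrak M\gtrsim\min\{R,\mathcal E_0\}$.

*Proof.* **Norm.** Consider $\theta^*=ae_1$ with $a\in[R,2R]$. By $\phi\le1$ and the joint convexity of $(s,t)\mapsto s^2/t$, the Fisher information of one sample is at most
$$\frac1{a^3}\int\frac{t^2F'(t)^2}{F(t)F(-t)}\,dt\le\frac{\mathbb E\sqrt V}{a^3}\int\frac{s^2\phi(s)^2}{\Phi(s)\Phi(-s)}\,ds\lesssim R^{-3}.$$
Applying (F1) to $a=R$ and $a=R+c\min\{R,\sqrt{R^3/n}\}$ gives $\mathfrak M\gtrsim\min\{R,\sqrt{R^3/n}\}$. This proves the lemma when $D$ is bounded by a constant, so assume that $D$ is large.

**Direction.** Among the last $d-1$ coordinates, take $l=k-1$ blocks of size $B'=\lfloor(d-1)/l\rfloor$. The vectors with one entry $\pm1/\sqrt l$ in each block correspond to words of length $l$ over $2B'$ symbols. A Hamming ball of radius $l/8$ contains at most $e^{0.38l}(2B')^{l/8}$ words. Greedy selection thus gives $M$ unit vectors at mutual distance at least $1/2$, with $\log M\ge\frac l4\log(2B')\gtrsim D$.

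For each such $w$, take $\theta^*=R(1,\epsilon w)\in\Theta_R$, where
$$\epsilon=c\min\{1,\sqrt{D/(Rn)}+D/n\}.$$
Use Section A.1 with $\nu=0$ and $\lambda=R^{-2}$, and let $\bar P$ be the law with labels $y_i\sim\bar p(\cdot|z_i)$. Jensen's inequality gives $\mathbb E[L\log L]\le\log\mathbb EL^2$. By Lemma 1, the Kullback–Leibler divergence from the law of the data to $\bar P$ is therefore at most
$$n\int\iota\le Cn\min\{\epsilon,R\epsilon^2\}\le C'cD.$$
For small $c$, (F2) gives $\mathfrak M\gtrsim R\epsilon$. ∎

### A.5 Choice of Parameters

By Lemma 5 we may assume $n\ge\max\{D,R\}$, since otherwise $\mathcal E_0\ge R$. Put $N=n/R\ge1$ and $\kappa=1+D/N$. Then
$$\mathcal E_0\ge\frac R{\sqrt N},\qquad\mathcal E_2=\frac{R\kappa Q}{N},\qquad\mathcal E_4=\frac{R\,(D/N)^{7/2}}{\sqrt N}.$$
Each bound below is combined with Lemma 5.

**The case $k\le d^{0.49}$.** We use Lemma 4(a) and $D_0\gtrsim D$.

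Suppose first that $N\ge D$. If $F$ is not probit, then $\mathcal E_4\le\mathcal E_0$ and we are done. For probit, take $\epsilon_0=0$ and $\delta=c_1D/N$ with $c_1$ small. The left side of (6) is at most $\bar VN\delta=c_1\bar VD$. Hence $\mathfrak M\gtrsim RD/N\gtrsim\mathcal E_2$.

Suppose next that $N<D$. Take $\epsilon_0=c_1D/n$, so that $R\epsilon_0\ge c_1$. Let $\delta=c_2$ for probit, and $\delta=c_2\min\{1,\mathcal E_4/R\}$ otherwise. If $c_2\le c_1^2/\bar V$, then $\epsilon_1\le2\epsilon_0$. The left side of (6) is then at most $2c_1D$, so (6) holds for small $c_1$. In the non-probit case, $n\delta^2\le c_2^2R^8(D/n)^7$, so (7) holds once $c_2^2\le c_*c_1^7$. We obtain $\mathfrak M\gtrsim R$ for probit and $\mathfrak M\gtrsim\min\{R,\mathcal E_4\}$ otherwise.

**General $k$.** Let $\nu=c_*k/(n\log k)$ if $k\ge400$ and this number is at least $1/R$. Otherwise let $\nu=0$. Since $D\le k\Lambda$ and $N\ge1$, in all cases
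$$1+R\nu\gtrsim\kappa/\Lambda^2.$$
If $\nu=0$ and $F$ is not probit, this gives $\mathcal E_4\lesssim\Lambda^7\mathcal E_0$ and we are done.

In the remaining cases, take $\epsilon_0=0$ and
$$\delta=c_1\min\Big\{1,\ \frac{(1+R\nu)D_0}{N},\ \frac{(R\nu)^{7/2}}{\sqrt N}\Big\},$$
omitting the last entry for probit. The left side of (6) is at most $\bar VN\delta/(1+R\nu)\le c_1\bar VD_0$. In the non-probit case, $R\nu\ge1$ and $n\delta^2\le c_1^2R^8\nu^7$, which gives (7). Lemma 4 and (5) yield
$$\mathfrak M\gtrsim\min\{R,\ \mathcal E_2/\Lambda^3,\ \mathcal E_4/\Lambda^7\},$$
again without the last entry for probit. This proves Theorem 1. ∎

## B Proof of Theorem 2 (Performance of Algorithm 1)

For a unit vector $u$, write $\epsilon=\|u-r\|_2$ and $h=\epsilon+1/\rho$. Also let $\bar h=1/\rho+D/n$. We may assume that $n\ge\rho$ and that $n\ge C_0D$ for a large constant $C_0$, since otherwise $\mathcal E_0\gtrsim\rho$. We use the decomposition
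$$\|\hat\theta_j-\theta^*\|_2\le|\hat\rho_j-\rho|+\rho\epsilon.\tag{9}$$

### B.1 Bounding $\epsilon$ (direction error)

**Lemma 6.** *For fixed unit vectors $u,v$ and $\Delta=y-\mathbf 1\{x^\top u>0\}$,*
$$\mathbb E|\Delta||x^\top u|^j\lesssim h^{j+1}\quad(1\le j\le6),\qquad \mathbb E|\Delta||x^\top v|^j\le C^jj!\,h\quad(j\ge2).$$

*Proof.* Both claims are immediate if $\epsilon>1$. Otherwise let $z=x^\top u$ and write $x^\top r=\alpha z+\beta g$, where $\alpha\ge1/2$, $0\le\beta\le\epsilon$, and $g\sim N(0,1)$ is independent of $z$. Then $\Delta\ne0$ implies
$$|z|\le U:=2(\epsilon|g|+|\xi|/\rho).$$
Integrating over $z$ bounds the first expectation by $\mathbb EU^{j+1}\lesssim h^{j+1}$.

For the second, write $x^\top v=(u^\top v)z+z'$, with $(z',U)$ independent of $z$. Integration over $z$ gives the bound
$$2^{j+1}\,\mathbb E\Big[U\Big(\sup_t|t|^j\phi(t)+|z'|^j\Big)\Big],$$
which is at most $C^jj!\,h$ by Cauchy–Schwarz. ∎

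**Lemma 7.** *With $p=8D$, the output of Step 1 satisfies $(\mathbb E\epsilon^p)^{1/p}\lesssim\sqrt{D/(\rho n)}+D/n$.*

*Proof.* Let $n_j=2^{j-1}$, and define $\epsilon_j,h_j$ from $u_j$. Condition on $u_{j-1}$. By (2), the vector $\zeta=v_{I_j}(u_{j-1})-a_1(\rho)r$ has mean zero.

Let $S$ be the union of the support of $r$ and the $k$ retained coordinates. The thresholded vector is a best $k$-sparse approximation to the restriction of $v_{I_j}(u_{j-1})$ to $S$. It is therefore within $2\|\zeta_S\|_2$ of $a_1(\rho)r$. After normalization,
$$\epsilon_j\le\frac4{a_1(1)}\max_{|S|\le2k}\|\zeta_S\|_2 .$$

The maximum is at most $2\max_{v\in\mathcal N}v^\top\zeta$, where $\mathcal N$ is a union of $1/2$-nets of coordinate spheres with $|\mathcal N|\le\binom dk^25^{2k}\le e^{6D}$. By Lemma 6, (F6) and a union bound, with conditional probability at least $1-2e^{-t}$,
$$\epsilon_j\lesssim\sqrt{h_{j-1}(D+t)/n_j}+(D+t)/n_j .$$

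Put $b_j=(\mathbb E\epsilon_j^p)^{1/p}$ and $s_j=\sqrt{D/(\rho n_j)}+D/n_j$. Integrating the tail and then averaging over $u_{j-1}$ gives, for a constant $K\ge1$,
$$b_j\le K\sqrt{b_{j-1}D/n_j}+Ks_j\le b_{j-1}/4+(K^2+K)s_j .$$
Since $b_0\le2\le s_0$ and $s_{j-1}\le2s_j$, induction gives $b_j\le2(K^2+K)s_j$. Finally, $n_J\ge n/8$. ∎

In particular,
$$\rho\,\mathbb E\epsilon\lesssim\mathcal E_0,\qquad\mathbb E\epsilon^2\lesssim\bar hD/n,\qquad(\mathbb Eh^8)^{1/8}\lesssim\bar h,\qquad\mathbb P(\epsilon>1)\le(CD/n)^{4D}\lesssim1/n.\tag{10}$$
The last inequality uses $CD/n\le1/2$.

### B.2 Bounding $|\hat\rho_j-\rho|$ (norm error)

Let $\ell_j=\min\{|\hat\rho_j-\rho|,\rho\}$. Since $\rho\in[1,n]$, we have $|f_j(\hat\rho_j)-f_j(\rho)|\le2|T_j-f_j(\rho)|$. Lemma 9 then gives
$$\ell_j\lesssim\rho^3|T_j-f_j(\rho)|\quad(j=1,2),\qquad\ell_3\lesssim\rho^5|T_3-f_3(\rho)|\quad(F\text{ not probit}).\tag{11}$$
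Below, $a_j$ and $f_j$ are evaluated at $\rho$, and $\mathbb E_u$ denotes expectation given $u$.

**The statistics $T_1$ and $T_2$.** Let $\zeta=v_I(u)-a_1r$ and $\zeta'=v_{I'}(u)-a_1r$. Given $u$, they are independent and centered. Lemma 6 shows that their covariance is at most $C(h/n)I_d$ and that $\mathbb E_u(u^\top\zeta)^2\lesssim h^3/n$. Since $\|r-u\|_2\le h$, it follows that
$$\mathbb E_u(r^\top\zeta)^2\lesssim h^3/n,\qquad\mathbb E_u(\zeta^\top\zeta')^2\lesssim dh^2/n^2.$$

We have the identities
$$T_1-f_1=u^\top\zeta-a_1\epsilon^2/2,\qquad T_2-f_2=a_1r^\top(\zeta+\zeta')+\zeta^\top\zeta'.$$
For the index $j$ in (3), bounds (10) and (11) give
$$\mathbb E\ell_j\lesssim\rho^3\Big(\frac{\bar h^{3/2}}{\sqrt n}+\frac{\bar hQ}{n}\Big)\lesssim\sqrt{\frac{\rho^3}n}+\frac{\rho^3D^{3/2}}{n^2}+\mathcal E_2 .$$
The middle term is at most $\mathcal E_2$ because $\sqrt D\le Q$. With (9), this proves (3).

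**The statistic $T_3$.** Condition on $u$ with $\epsilon\le1$. Let $\mu_j=\mathbb E_uM_j$ and $\eta_j=M_j-\mu_j$. Lemma 6 gives $\mu_1\lesssim h^2$ and $\mathbb E_u\eta_j^2\lesssim h^{2j+1}/n$.

For odd $j$ we have $\Delta z^j=-|\Delta||z|^j$. Also, both left sides of (2) equal $1$ when $y$ is replaced by $\mathbf 1\{z>0\}$. Hence
$$a:=1-\mu_1=\alpha a_1,\qquad1-3\mu_1+\mu_3=\alpha^3a_3=f_3a^3 .$$
Expanding the cube gives the exact identity
$$(a-\eta_1)^3(T_3-f_3)=\eta_3+3(f_3a^2-1)\eta_1-f_3(3a-\eta_1)\eta_1^2 .$$
By Lemma 9, $|f_3a^2-1|\le(f_3-1)+2\mu_1\lesssim h^2$. Moreover, $a\ge2c_0$ with $c_0=a_1(1)/4$. If $|\eta_1|\le c_0$, then (11) yields
$$\ell_3\lesssim\rho^5\big(|\eta_3|+h^2|\eta_1|+\eta_1^2\big).$$
The same inequality holds if $|\eta_1|>c_0$, because $\ell_3\le\rho$.

Taking expectations and using (10) and $n\bar h\ge1$,
$$\mathbb E\ell_3\lesssim\rho^5\Big(\frac{\bar h^{7/2}}{\sqrt n}+\frac{\bar h^3}n\Big)+\rho\,\mathbb P(\epsilon>1)\lesssim\sqrt{\frac{\rho^3}n}+\mathcal E_4 .$$
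With (9), this proves (4).

**The minimax bound.** For $\theta^*\in\Theta_R$, clipping $\hat\rho_j$ to $[R,2R]$ makes its error at most $\ell_j$. The rates at $\rho$ and at $R$ agree up to constants, and the zero estimator has error at most $2R$. Choosing the best of these estimators gives $\mathfrak M\lesssim\mathcal E$. ∎

## C Technical Lemmas

We use the following standard facts.

**(F1)** [16, Chapter 2] The quantity $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over products, and $\mathrm{TV}\le\min\{d_H,\frac12\sqrt{\chi^2}\}$. The two error probabilities of any test sum to at least $1-\mathrm{TV}$. For a continuously differentiable path $p_\lambda\in(0,1)$, Cauchy–Schwarz gives
$$d_H^2(\mathrm{Ber}(p_a),\mathrm{Ber}(p_b))\le\frac{b-a}4\int_a^b\frac{(\partial_\lambda p_\lambda)^2}{p_\lambda(1-p_\lambda)}\,d\lambda .$$

**(F2)** (Fano's inequality) If $\mathrm{KL}(P_j\|\bar P)\le\beta$ for $j=1,\dots,M$, then every estimator of $j$ has average error probability at least $1-(\beta+\log2)/\log M$.

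**(F3)** (Hypercontractivity [13]) If $g,g'$ are standard normals with correlation $\gamma\in[0,1]$ and $f\ge0$, then $\mathbb E[f(g)f(g')]\le(\mathbb Ef(g)^{1+\gamma})^{2/(1+\gamma)}$.

**(F4)** [14] For the same pair with $\gamma<1$,
$$\partial_\gamma\mathbb P(g\le s,\,g'\le s)=\frac{e^{-s^2/(1+\gamma)}}{2\pi\sqrt{1-\gamma^2}}.$$

**(F5)** [6, Theorem II.13] The smallest singular value of an $a\times b$ standard Gaussian matrix with $a\le b$ is at least $\sqrt b-\sqrt a-t$ with probability at least $1-e^{-t^2/2}$.

**(F6)** (Bernstein's inequality [2, Theorem 2.10]) Suppose $X_1,\dots,X_n$ are i.i.d. with $\mathbb E|X_1|^j\le K^jj!\,h$ for all $j\ge2$. With probability at least $1-2e^{-t}$, their average is within $CK(\sqrt{ht/n}+t/n)$ of its mean.

### C.1 The Functions $a_j$ and $f_j$

**Lemma 8.** *The identities (2) hold for every unit vector $u$.*

*Proof.* Condition on $V$ and let $Z=(1+V/\rho^2)^{-1/2}$. Then $y=\mathbf 1\{g>0\}$, where $g=Z(x^\top r+\xi/\rho)$ is standard normal and has correlation $\alpha Z$ with $z$. Hence
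$$\mathbb E[z\mid g]=\alpha Zg,\qquad\mathbb E[3z-z^3\mid g]=(\alpha Z)^3(3g-g^3).$$
Both $\mathbb E[\mathbf 1\{g>0\}g]$ and $\mathbb E[\mathbf 1\{g>0\}(3g-g^3)]$ equal $1/\sqrt{2\pi}$. Averaging over $V$ proves the claim. ∎

**Lemma 9.** *For $t\ge1$, we have $f_1'(t),f_2'(t)\gtrsim t^{-3}$. If $F$ is not probit, then $-f_3'(t)\asymp t^{-5}$ and $0\le f_3(t)-1\lesssim t^{-4}$.*

*Proof.* Let $Z=(1+V/t^2)^{-1/2}$, so that $(1+V)^{-1/2}\le Z\le1$ and $a_1\asymp a_3\asymp1$. Differentiation gives
$$\partial_tZ=VZ^3/t^3=(Z-Z^3)/t.$$
The first expression proves the claims for $f_1$ and $f_2$. The second gives $a_j'=j(a_j-a_{j+2})/t$, and therefore
$$\frac{f_3'}{f_3}=-\frac3t\cdot\frac{a_1a_5-a_3^2}{a_1a_3}.$$
With an independent copy $(\tilde V,\tilde Z)$ of $(V,Z)$,
$$a_1a_5-a_3^2=\frac12\,\mathbb E\big[Z\tilde Z(Z^2-\tilde Z^2)^2\big]=\frac1{2t^4}\,\mathbb E\big[(Z\tilde Z)^5(V-\tilde V)^2\big].$$
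If $V$ is not constant, the last expectation lies between two positive constants for all $t\ge1$. Thus $-f_3'(t)\asymp t^{-5}$. Integrating and using $f_3(\infty)=1$ gives the last claim. ∎
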